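# A Nonlinear Nyquist Criterion for Square and Non-Square MIMO Systems with Separated Scaled Relative Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for nonlinear loops based on *Scaled Relative Graphs* (SRGs) give sufficient conditions, and they either use a homotopy or assume well-posedness. We show that, once the closed SRGs of two causal systems are separated on the Riemann sphere, well-posedness and incremental stability can be decided exactly. Each SRG is extended by some components of its complement, and the loop is well-posed and stable if and only if the extended sets are still separated. The systems need only a regularity property that every member of a stable loop has. In a square loop both may be unstable. In a non-square loop the tall system must be stable, and the "only if" part requires its SRG to stay separated after chords are added. We also treat *Linear Fractional Representations* (LFRs) with a stable linear part and several square or tall blocks, whose SRG bounds are compact, connected and have the chord property, but need not be convex. We give a test that is necessary and sufficient for uniform robust performance against time-varying blocks, when the bounds are enlarged by an arbitrarily small margin.

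## 1 Introduction

The Nyquist criterion has two parts. A curve must avoid a critical point, and an encirclement count then decides between stability and instability. The SRG [1], brought to control theory in [2], extends the first part to nonlinear systems: separated SRGs bound the incremental gain of a loop on those inputs for which an $L_2$ solution exists. The second part asks whether a solution exists for every input and depends on it causally.

The usual answer is a homotopy [3]. Krebbekx, Tóth and Das [4] carried it over to non-square *Multiple-Input Multiple-Output* (MIMO) systems. Their main theorem takes causal, incrementally stable $H_1,H_2$, one of whose SRGs has the chord property, with

$$\operatorname{dist}\big(\mathrm{SRG}(H_1)^{-1},-\tau\,\mathrm{SRG}(H_2)\big)\ge r_\tau\ge r_*>0\quad\text{for all }\tau\in[0,1].\tag{1}$$

It concludes that the loop is well-posed, with incremental gain at most $1/r_1$.

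Several of these hypotheses have been relaxed for square systems. Chen, Khong and Sepulchre [5] remove the chord property. Using hard SRGs, they also remove the homotopy and allow one unstable system, but they assume well-posedness. In [6] they allow one unstable system by using a gap-continuous homotopy of well-posed loops. Both papers have one external input, and [6] lists the two-input case as open. For scalar *Linear Time-Invariant* (LTI) systems, the extended SRG of [7] adds the encirclement count to the SRG. It gives well-posedness against nonlinearities with star-shaped bounds. Soft and hard graphs are compared in [8,9]. Necessary and sufficient SRG conditions are known for classes of LTI uncertainties [10], and instability counterparts of the circle criterion are classical [11].

This paper supplies the second part of the criterion for two nonlinear systems. The systems are *admissible* (Section 2.3), as every member of a stable loop is, and a tall system is assumed stable. Theorem 1 improves the main theorem of [4] in three ways.

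- It proves well-posedness, two-input stability and the same gain bound without a homotopy condition, a chord property or star-shapedness.
- It allows square and wide systems to be unstable.
- It has a converse for the individual loop. If the closed SRGs are separated, with chords added to a tall one, then failure of the test proves that the loop is ill-posed or not incrementally stable.

Theorem 2 gives a corresponding result for LFRs with square or tall blocks whose bounds have the chord property. Its gain bound is exact over the class of time-varying blocks, up to an arbitrarily small enlargement of the bounds.

We borrow the view of stability as a decomposition into two graphs [12], the use of nearest points and normals to prove solvability [13,14], and the continuation step of [3]. The key step is the following. Rotating the signal space leaves an SRG unchanged, so for separated SRGs it also leaves solvability unchanged. The normals of a graph, which obstruct solvability, can therefore be described by points of the same plane as the SRG.

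Section 2 fixes the setting, and Section 3 constructs the extended SRG. Section 4 contains the two theorems. Section 5 explains how to compute the extended SRG, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

SRGs are symmetric about $\mathbb R$, so we record only their part in $\mathbb H=\{\zeta:\operatorname{Im}\zeta\ge0\}\cup\{\infty\}$. Closures and components are taken in $\mathbb H$, with the topology of the Riemann sphere. Distances are Euclidean. For $C\subseteq\mathbb H$, put $-C=\{-\bar\zeta:\zeta\in C\}$ and $C^{-1}=\{1/\bar\zeta:\zeta\in C\}$. The part in $\mathbb H$ of the closed disk with center $x$ and radius $\rho$ is $D_\rho(x)$.

Let $C$ be compact with $\infty\notin C$. Its chord completion is $C^{\mathrm c}=\{\alpha+jt:\alpha+j\beta\in C,\ 0\le t\le\beta\}$, and $C$ has the *chord property* if $C^{\mathrm c}=C$. The set $\operatorname{fill}(C)$ is $C$ together with all components of $\mathbb H\setminus C$ that do not contain $\infty$.

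### 2.2 The Scaled Relative Graph

Let $X$ be a real, separable, infinite-dimensional Hilbert space. For relations $A,B\subseteq X^2$, the symbol $A+B$ always means $\{a+b:a\in A,\ b\in B\}$. The *slope* of $(u,y)\ne0$ is

$$\operatorname{sl}(u,y)=\frac{\|y\|}{\|u\|}e^{j\angle(u,y)}\in\mathbb H,$$

read as $0$ if $y=0$ and as $\infty$ if $u=0$. The SRG of $A$ is $\{\operatorname{sl}(a-a'):a,a'\in A,\ a\ne a'\}$, and $K(A)$ is its closure.

The slope of a unit vector $(u,y)$ and the Gram matrix of $u,y$ determine each other continuously. Splitting $y,y'$ into parts parallel and orthogonal to $u\neq0$ gives

$$\|y-y'\|\ge|\operatorname{sl}(u,y)-\operatorname{sl}(u,y')|\,\|u\|.\tag{2}$$

A *complex structure* is an orthogonal operator $J$ with $J^2=-I$. Given $J$, we write $(\alpha+j\beta)u=\alpha u+\beta Ju$. If $v\perp v'$ have equal norms, some complex structure satisfies $Jv=v'$. So for $u\ne0$ we can choose $J$ such that $y=\operatorname{sl}(u,y)\,u$. We call this $J$ *adapted* to $(u,y)$. It gives

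$$\|y-\zeta u\|=|\operatorname{sl}(u,y)-\zeta|\,\|u\|.\tag{3}$$

**Lemma 1.** *If $A$ is path-connected, then $K(A)$ is connected.*

*Proof.* Let $a,a',a''\in A$ be distinct, and join $a'$ to $a''$ by an injective path. If the path avoids $a$, sliding along it connects $\operatorname{sl}(a-a')$ to $\operatorname{sl}(a-a'')$ within the SRG. Otherwise both slopes belong to the SRG of the path, which is a continuous image of $\{0\le s<t\le1\}$. Any two pairs are linked by a chain of pairs that share a point. ∎

### 2.3 Systems and Stability

Let $L_2^p=L_2([0,\infty),\mathbb R^p)$, let $P_T$ be truncation to $[0,T]$, and let $L_{2e}^p$ be the extended space. A subscript $T$ on a signal space denotes the signals in it that vanish on $[0,T]$.

A *system* is a causal map $H:L_{2e}^p\to L_{2e}^q$ with $H0=0$. It is *tall* if $p<q$ and *wide* if $p>q$. It is *stable* if it maps $L_2^p$ into $L_2^q$ with finite Lipschitz constant $\Gamma(H)$. Thus stability always means incremental stability.

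The graph of $H$ is $\mathcal G(H)=\{(u,Hu):u\in L_2^p,\ Hu\in L_2^q\}$. Following [4], we pad signals with zero components, denote the padding by $\iota$, and regard $\mathcal G(H)$ as a relation on $X=L_2^{\max\{p,q\}}$. Its SRG is the MIMO SRG of [4]. We write $\overline{\mathrm{SRG}}(H)=K(\mathcal G(H))$.

The loop of $H_1:L_{2e}^p\to L_{2e}^q$ and $H_2:L_{2e}^q\to L_{2e}^p$ is

$$(u_1,u_2)=\mathcal F(e_1,e_2):=(e_1+H_2e_2,\ e_2-H_1e_1).$$

It is *well-posed* if $\mathcal F$ has a causal inverse on $L_{2e}^{p+q}$. It is *stable* if it is well-posed and $\mathcal F^{-1}$ is stable. Taking $u_2=0$ shows that well-posedness gives a causal inverse of $I+H_2H_1$, as required in [4]. The resulting map $u_1\mapsto H_1e_1$ is $[H_1,H_2]$.

We call $H$ *admissible* if $\mathcal G(H)$ is closed and, for each $T$, every trajectory $(u,Hu)$ agrees on $[0,T]$ with an element of $\mathcal G(H)$. The second property is a standard assumption in gap metric theory [15].

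Both members of a stable loop are admissible. For $H_1$, closedness follows from continuity of $\mathcal F^{-1}$ and the identity $\mathcal F(e,0)=(e,-H_1e)$. The signal $\mathcal F^{-1}P_T\mathcal F(e,0)$ provides the continuation. The argument for $H_2$ is the same. In particular, all stable systems and all proper rational LTI systems are admissible.

### 2.4 Nonlinear Systems in LFR Form

An LFR $R:u\mapsto y$ is given by

$$\begin{pmatrix}z\\y\end{pmatrix}=G\begin{pmatrix}w\\u\end{pmatrix},\qquad G=\begin{pmatrix}G_{zw}&G_{zu}\\G_{yw}&G_{yu}\end{pmatrix}\in RH_\infty,\qquad w=\Phi z,$$

where $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_m)$ has stable blocks. The LFR is *stable* if $I-G_{zw}\Phi$ has a causal, stable inverse on the extended space.

**Problem statement:** Decide which loops and LFRs with separated SRGs are stable, and bound their incremental gain.

## 3 The Extended SRG for MIMO Operators

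Solving a feedback equation amounts to writing an input as $a+b$, with $a$ and $b$ on two graphs. We first study this question for relations, and add causality afterwards.

### 3.1 Square Relations

**Lemma 2.** *Let $K_1,K_2\subseteq\mathbb H$ be compact and disjoint.*

*(a) There is $c\in(0,1]$ such that $\|x_1+x_2\|\ge c(\|x_1\|+\|x_2\|)$ whenever each $x_i\in X^2$ is zero or has slope in $K_i$.*

*(b) Let $E\subseteq X^2$ be a closed subspace and $A,B\subseteq E$. Let $M_t$, $t\in[0,1]$, be a norm-continuous path of bounded linear maps on $E$. Suppose that $K(M_tA)\subseteq K_1$, $K(B)\subseteq K_2$, and $\|M_t(a-a')\|\ge c_0\|a-a'\|$ on $A$ for a fixed $c_0>0$. If $M_tA+B=E$ for one $t$, then this holds for all $t$.*

*Proof.* (a) Otherwise there are sequences with $\|x_1\|+\|x_2\|=2$ and $x_1+x_2\to0$. The Gram matrices of $x_1$ and $x_2$ then have a common limit point of trace one. This gives a point of $K_1\cap K_2$.

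(b) Let $M_tA+B=E$. By (a), each $e\in E$ has a unique $\pi(e)\in A$ with $e-M_t\pi(e)\in B$, and $\pi$ has Lipschitz constant at most $1/(cc_0)$. If $\|M_s-M_t\|<cc_0$ and $d\in E$, then $e\mapsto d-(M_s-M_t)\pi(e)$ is a contraction. Its fixed point shows that $d\in M_sA+B$. Finitely many such steps cover $[0,1]$. ∎

A vector $0\ne\nu=(\nu_1,\nu_2)\in X^2$ is a (proximal) *normal* of $A$ at $a_0\in A$ if, for some $C\ge0$,

$$\langle\nu,a-a_0\rangle\le C\|a-a_0\|^2\quad\text{for all }a\in A.$$

In a Hilbert space, the points that have a nearest point in a given nonempty closed set are dense [16]. If $d\notin A$ has nearest point $a_0$, then $d-a_0$ is a normal, with $C=1/2$. So every nonempty closed proper subset of $X^2$ has a normal. Define

$$N(A)=\{\operatorname{sl}(\nu_2,-\nu_1):\nu\text{ is a normal of }A\},\qquad\Sigma(A)=K(A)\cup N(A).$$

**Lemma 3.** *Let $A,B\subseteq X^2$ be nonempty and closed, with $K(A)\cap K(B)=\emptyset$. Then $A+B=X^2$ if and only if $N(A)\cap N(B)=\emptyset$.*

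*Proof.* By Lemma 2(a), if $a_k+b_k$ is Cauchy then so are $a_k$ and $b_k$. Hence $A+B$ is closed. If it is a proper subset, it has a normal at some $a_0+b_0$. That vector is a normal of $A$ at $a_0$ and of $B$ at $b_0$.

Conversely, suppose that $A+B=X^2$, and that unit normals $\nu$ of $A$ and $\nu'$ of $B$ give the same point of $\mathbb H$. Then $(\nu_1,\nu_2)$ and $(\nu_1',\nu_2')$ have the same Gram matrix. In a five-dimensional subspace containing all four vectors, some orthogonal map sends $\nu_i$ to $\nu_i'$ for $i=1,2$. Composing with a reflection that fixes $\nu_1',\nu_2'$ if necessary, we can make its determinant one. Since $SO(5)$ is connected, there is a norm-continuous path $Q_t$ of orthogonal operators on $X$ with $Q_0=I$ and $Q_1\nu_i=\nu_i'$.

Let $Q_t$ act on both components of $X^2$. Then $K(Q_tA)=K(A)$, so $Q_1A+B=X^2$ by Lemma 2(b). Now $\nu'$ is a normal of $Q_1A$ at some $a_0$ and of $B$ at some $b_0$. For $t>0$, write $a_0+b_0+t\nu'=a+b$ with $a\in Q_1A$ and $b\in B$. Lemma 2(a) gives $\|a-a_0\|+\|b-b_0\|\le t/c$, so

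$$t=\langle\nu',a-a_0\rangle+\langle\nu',b-b_0\rangle\le Ct^2/c^2.$$

This is false for small $t$. ∎

The set $\Sigma(A)$ can be detected with constant gains. Given a complex structure, let $L_\zeta=\{(u,\zeta u):u\in X\}$ and $L_\infty=\{0\}\times X$.

**Lemma 4.** *Let $A$ be nonempty and closed, and let $J$ be any complex structure. For $\zeta\notin K(A)$, we have $\zeta\notin\Sigma(A)$ if and only if $A+L_\zeta=X^2$. A connected set that avoids $K(A)$ is either contained in $\Sigma(A)$ or disjoint from it.*

*Proof.* The normals of $L_\zeta$ are the nonzero vectors $(-\bar\zeta v,v)$, or $(v,0)$ if $\zeta=\infty$. Hence $K(L_\zeta)=N(L_\zeta)=\{\zeta\}$, and Lemma 3 gives the first claim.

The space $L_\zeta$ is the image of $L_0$ under $(u,y)\mapsto(u,\zeta u)$ or, near $\infty$, under $(u,y)\mapsto(\zeta^{-1}u,u)$. By Lemma 2(b), the property $A+L_\zeta=X^2$ is locally constant on $\mathbb H\setminus K(A)$. ∎

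**Proposition 1.** *Let $A,B$ be nonempty closed proper subsets of $X^2$ with $K(A)\cap K(B)=\emptyset$. Then $A+B=X^2$ if and only if $\Sigma(A)\cap\Sigma(B)=\emptyset$. In that case $K(A)$ and $K(B)$ are nonempty and connected.*

*Proof.* Lemma 3 gives the "if" part. Suppose that $A+B=X^2$. Neither set is a single point, since the other is proper. By Lemma 2(a), both are continuous images of $X^2$. So $K(A)$ and $K(B)$ are nonempty and connected, by Lemma 1.

By Lemma 3 and symmetry, it remains to show that $N(A)\cap K(B)=\emptyset$. If not, Lemma 4 shows that $N(A)$ contains the component $\Omega$ of $\mathbb H\setminus K(A)$ that contains $K(B)$. Choose $\zeta\in N(B)$. If $\zeta\in K(B)$, then $\zeta\in\Omega$. Otherwise $N(B)$ contains a whole component of $\mathbb H\setminus K(B)$. That component has a boundary point in $K(B)$, so it meets the open set $\Omega$. Either way $N(A)\cap N(B)\ne\emptyset$, contrary to Lemma 3. ∎

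### 3.2 Tall Relations

Let $U\subseteq X$ be a closed infinite-dimensional subspace. For real $\kappa$, put $L_\kappa^U=\{(u,\kappa u):u\in U\}$. For $B\subseteq U\times X$,

$$L_\kappa^U+B=U\times X\iff L_\kappa+B=X^2,\tag{4}$$

because both sides say that $(u,y)\mapsto y-\kappa u$ maps $B$ onto $X$.

**Lemma 5.** *Let $K\not\ni\infty$ be compact and connected, with the chord property, and let $\kappa\in K\cap\mathbb R$. Let $A$ be the graph of a Lipschitz map $U\to X$ with $K(A)\subseteq K$. Let $B\subseteq U\times X$ be closed, with $K(B)\cap K=\emptyset$. Then*

$$A+B=U\times X\iff L_\kappa^U+B=U\times X.$$

*Proof.* Let $P$ be the orthogonal projection onto $U$, and put $M_t(u,y)=(u,Py+t(I-P)y)$. On $U\times X$, this map preserves the real part of a finite slope and does not increase its modulus. Hence $K(M_tA)\subseteq K$. By Lemma 2(b), we may replace $A$ by $A_0=M_0A$, the graph of a Lipschitz map $U\to U$.

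For $\eta\in U^\perp$, put $B_\eta=\{(u,y)\in U^2:(u,y+\eta)\in B\}$. A set $A'\subseteq U^2$ satisfies $A'+B=U\times X$ exactly when $A'+B_\eta=U^2$ for all $\eta$. If some $B_\eta$ is empty, both sides of the claim fail. Otherwise each $B_\eta$ is nonempty, closed and proper, since $K(B_\eta)\subseteq K(B)$.

Now work in the Hilbert space $U$. The set $\mathbb H\setminus K$ is connected, because vertical rays join its points to $\infty$. Since $A_0+L_\infty=U^2$, Lemma 4 gives $\emptyset\ne\Sigma(A_0)\subseteq K$. Also $\Sigma(L^U_\kappa)=\{\kappa\}\subseteq K$. By Lemma 4, $K$ is contained in $\Sigma(B_\eta)$ or disjoint from it. By Proposition 1, each of $A_0+B_\eta=U^2$ and $L^U_\kappa+B_\eta=U^2$ is equivalent to the second alternative. ∎

### 3.3 Wide Relations

The next lemma will supply the chords that Lemma 5 needs.

**Lemma 6.** *Let $U^\perp$ be infinite-dimensional, and let $B\subseteq U\times X$ be nonempty and closed. Compute $\Sigma(B)$ in $X^2$. If $\zeta=\alpha+j\beta\notin\Sigma(B)$, then $\zeta_t=\alpha+jt\notin\Sigma(B)$ for all $0\le t\le\beta$.*

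*Proof.* Assume $\beta>0$. Let $c$ be the constant of Lemma 2(a) for $K(B)$ and $\{\zeta\}$, and put $\ell^2=1+|\zeta|^2$ and $s=c^2/\ell^2$. We show that every $\zeta_t\notin\Sigma(B)$ has distance at least $c/2$ from $K(B)$.

Fix such a $t$ and any complex structure $J$, and put $F(u,y)=y-\alpha u-tJu$. Then $\|F\|\le\ell$. By Lemmas 2(a) and 4, $F:B\to X$ is a bijection whose inverse has a finite Lipschitz constant $\Lambda$.

Take distinct $b,b''\in B$, and put $v=F(b''-b)$. Choose $\eta\in U^\perp$ orthogonal to $v$ and $Jv$, with $\|\eta\|^2=(\beta^2-t^2)\|v\|^2$. Some complex structure $J'$ satisfies $\beta J'v=tJv+\eta$. Put $F'(u,y)=y-\alpha u-\beta J'u$. As $\eta\perp U$,

$$\langle v,F'x\rangle=\langle v,Fx\rangle\quad\text{for all }x\in U\times X.$$

Lemmas 2(a) and 4, applied to $\zeta$ and $J'$, give $b'\in B$ with $F'(b'-b)=sv$ and $\|b'-b\|\le s\|v\|/c$. Therefore

$$\|F(b''-b')\|^2=\|v-F(b'-b)\|^2\le(1-2s+s^2\ell^2/c^2)\|v\|^2=(1-s)\|v\|^2.$$

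It follows that $\|b''-b\|\le(s/c+\Lambda\sqrt{1-s})\|v\|$. So $\Lambda\le s/c+\Lambda\sqrt{1-s}$, which gives $\Lambda\le2/c$. This holds for every $J$. Adapting $J$ to an increment of $B$ and using (3) proves the distance bound.

If the segment met $K(B)$, it would have a highest point $\zeta_{t_0}$ in $K(B)$, with $t_0<\beta$. By Lemma 4, the points of the segment above it avoid $\Sigma(B)$. This contradicts the distance bound as $t\downarrow t_0$. So the segment avoids $K(B)$, and Lemma 4 completes the proof. ∎

### 3.4 Definition of the Extended SRG

Let $X=L_2^n$, $A\subseteq X^2$, $a\in A$ and $T\ge0$. The *tail*

$$A_{T,a}=\{a'-a:a'\in A,\ P_T(a'-a)=0\}\subseteq X_T^2$$

collects the possible changes to the future of $a$. Clearly $K(A_{T,a})\subseteq K(A)$, with equality for $T=0$. For closed $A$, put $\widehat\Sigma(A)=\bigcup_{T,a}\Sigma(A_{T,a})$, where each term is computed in $X_T^2$. By Lemma 4,

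$$\widehat\Sigma(A)\text{ is the union of }K(A)\text{ and some components of }\mathbb H\setminus K(A).\tag{5}$$

**Definition 1.** The *extended SRG* of an admissible square or wide system is $\mathrm{SRG}^+(H)=\widehat\Sigma(\mathcal G(H))$. For a stable tall system, $\mathrm{SRG}^+(H)=\overline{\mathrm{SRG}}(H)$.

The name and the idea of adding components come from the scalar LTI construction in [7], where a winding number selects the components.

## 4 Analysis of Square and Non-Square Feedback Systems

### 4.1 Simple Feedback Systems

**Theorem 1.** *Let $H_1:L_{2e}^p\to L_{2e}^q$ and $H_2:L_{2e}^q\to L_{2e}^p$ be admissible. If $p\ne q$, let the tall one be stable. Put $S_i=\overline{\mathrm{SRG}}(H_i)^{\mathrm c}$ if $H_i$ is tall, and $S_i=\overline{\mathrm{SRG}}(H_i)$ otherwise. The following are equivalent:*

*(i) $\mathrm{SRG}^+(H_1)^{-1}\cap-\mathrm{SRG}^+(H_2)=\emptyset$;*

*(ii) $S_1^{-1}\cap-S_2=\emptyset$, and the loop is well-posed and stable.*

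*When they hold, $r=\operatorname{dist}(\mathrm{SRG}(H_1)^{-1},-\mathrm{SRG}(H_2))$ is positive and $\Gamma([H_1,H_2])\le1/r$.*

For the proof, put $W(u,y)=(y,-u)$ and

$$E=L_2^p\times L_2^q,\qquad A=\mathcal G(H_1),\qquad B=W\mathcal G(H_2).$$

The loop equations in $L_2$ read $a+b=(u_1,-u_2)$, with $a\in A$ and $b\in B$. The map $W$ is orthogonal and changes a slope $\zeta$ into $-1/\zeta$. It therefore acts on each of $K$, $N$ and $\widehat\Sigma$ by $C\mapsto-C^{-1}$.

**Lemma 7.** *Let $H_1,H_2$ be admissible, with $K(A)\cap K(B)=\emptyset$. The loop is stable if and only if*

$$A_{T,a}+B_{T,b}=E_T\quad\text{for all }T\ge0,\ a\in A,\ b\in B.\tag{6}$$

*Proof.* If the loop is stable and $d\in E_T$, then $a+b+d=a'+b'$ for some $a'\in A$ and $b'\in B$. Causality gives $P_T(a'-a)=P_T(b'-b)=0$.

Conversely, (6) with $T=0$ gives an $L_2$ solution $e=Su$ for each $u\in L_2^{p+q}$. By Lemma 2(a), it is unique in $L_2$ and $S$ is Lipschitz. Uniqueness and (6) show that $S$ is causal. Its causal extension to $L_{2e}^{p+q}$ satisfies $\mathcal FS=I$.

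Given $e\in L_{2e}^{p+q}$ and $T$, admissibility provides $e'\in L_2^{p+q}$ with $P_Te'=P_Te$ and $\mathcal Fe'\in L_2^{p+q}$. Then $P_TS\mathcal Fe=P_TS\mathcal Fe'=P_Te$. So also $S\mathcal F=I$. ∎

*Proof of Theorem 1. Square case.* Statement (i) says that $\widehat\Sigma(A)\cap\widehat\Sigma(B)=\emptyset$. Tails are nonempty, closed and proper, so Proposition 1 gives (6). Hence (ii) holds.

Assume (ii), so that (6) holds. By Proposition 1, $K(A)$ and $K(B)$ are connected. The same proposition shows that each $\Sigma(A_{T,a})$ avoids the nonempty subset $K(B_{T,0})$ of $K(B)$. By Lemma 4 it avoids all of $K(B)$. Thus $\widehat\Sigma(A)\cap K(B)=\emptyset$, and likewise $\widehat\Sigma(B)\cap K(A)=\emptyset$.

The set $\widehat\Sigma(B)$ is connected, since each component added in (5) has a boundary point in $K(B)$. It therefore lies in the component of $\mathbb H\setminus K(A)$ that contains $K(B)$. By (5), that component avoids $\widehat\Sigma(A)$. This is (i).

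*Non-square case.* If $H_2$ is tall, apply $W$ to both relations and exchange their names. We may thus assume that $E=U\times X$, where $U=L_2^{\min\{p,q\}}$, and that $A$ is the graph of a causal Lipschitz map $U\to X$. Each $A_{T,a}$ is then the graph of a Lipschitz map $U_T\to X_T$. The set $K=K(A)^{\mathrm c}$ is compact, and it is connected by Lemma 1. Fix $\kappa\in K\cap\mathbb R$.

Statement (i) says that $K(A)\cap\widehat\Sigma(B)=\emptyset$. By Lemma 6, applied to each tail, this is equivalent to $K\cap\widehat\Sigma(B)=\emptyset$. By (5), it is then equivalent to

$$K\cap K(B)=\emptyset\quad\text{and}\quad\kappa\notin\widehat\Sigma(B).$$

The first condition is the separation in (ii). Given it, Lemma 4 and (4) turn the second into $L_\kappa^{U_T}+B_{T,b}=E_T$ for all $T,b$. By Lemma 5 this is equivalent to (6), and by Lemma 7 to stability.

*Gain.* The closures of the two sets defining $r$ are disjoint in $\mathbb H$. So one of them is bounded, and $r>0$. Take two solutions with $u_2=0$. Let $\Delta y,\Delta e,\Delta w$ be the increments of $H_1e_1$, $e_1$ and $H_2e_2$. If $\Delta y\ne0$, then $\operatorname{sl}(\Delta y,\Delta e)\in\mathrm{SRG}(H_1)^{-1}$ and $\operatorname{sl}(\Delta y,-\Delta w)\in-\mathrm{SRG}(H_2)$. By (2), $\|\Delta u_1\|=\|\Delta e+\Delta w\|\ge r\|\Delta y\|$. ∎

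**Remark 1.** If the wide system $H$ is proper, rational and LTI, the chord completion in (ii) can be omitted. Such an $H$ annihilates some $0\ne k\in L_2$. Add a multiple of a delayed copy of $k$ to an input, and let the delay grow. This shows that $\overline{\mathrm{SRG}}(H)^{-1}$ contains the vertical ray above each of its finite points. Adding chords to the other SRG therefore cannot destroy separation.

### 4.2 Analysis of Systems in LFR Form

Let each block $\Phi_i$ be square or tall. Let $K_i\not\ni\infty$ be nonempty, compact and connected, with the chord property. Its closed $\varepsilon$-neighborhood $K_i^\varepsilon$ has the same properties. Denote by $\boldsymbol\Phi_\varepsilon$ the class of all block-diagonal stable systems with $\mathrm{SRG}(\Phi_i)\subseteq K_i^\varepsilon$. Fix any $\kappa_i\in K_i\cap\mathbb R$, and put $\kappa=\operatorname{diag}(\kappa_i\iota)$.

For $\zeta\in\mathbb C^m$ and $\lambda,\mu\in\mathbb R^m$, with each $z_i$ padded by zeros, put

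$$\sigma(z,w)=\sum_{i=1}^m\Big[\lambda_i\big(|w_i|^2-|\zeta_i|^2|z_i|^2\big)+\mu_i\big(\operatorname{Re}z_i^*w_i-\operatorname{Re}\zeta_i\,|z_i|^2\big)\Big].$$

For $\gamma>0$, consider the following condition.

**(M)** For each $\zeta\in\prod K_i$ there are $\lambda,\mu\in\mathbb R^m$ and $\delta>0$ such that

$$|y|^2-\gamma^2|u|^2+\sigma(z,w)\le-\delta(|w|^2+|u|^2)\tag{7}$$

for all $\omega\in\mathbb R$ and all complex vectors with $(z,y)=G(j\omega)(w,u)$.

The multipliers have no sign constraint and may depend on $\zeta$. For fixed $\zeta$, finding them is a convex problem.

**Theorem 2.** *(a) If (M) holds, there is $\varepsilon>0$ with the following property. If $I-G_{zw}\kappa$ has no inverse in $RH_\infty$, then no $\Phi\in\boldsymbol\Phi_\varepsilon$ gives a stable LFR. Otherwise every $\Phi\in\boldsymbol\Phi_\varepsilon$ does, and*

$$\sup_{\Phi\in\boldsymbol\Phi_\varepsilon}\Gamma\big((I-G_{zw}\Phi)^{-1}\big)<\infty,\qquad\sup_{\Phi\in\boldsymbol\Phi_\varepsilon}\Gamma(R)<\gamma.\tag{8}$$

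*(b) Conversely, if for some $\varepsilon>0$ every $\Phi\in\boldsymbol\Phi_\varepsilon$ gives a stable LFR and (8) holds, then (M) holds.*

*Proof.* We prove (a) here and (b) in the Appendix. By compactness, there are $\varepsilon,\delta>0$ and finitely many pairs $(\lambda,\mu)$ such that (7) holds with one of them for each $\zeta\in\prod K_i^\varepsilon$.

Call a pair of $L_2$ signals $(z,w)$ *compatible* if each $(z_i,w_i)$ is zero or has slope in $K_i^\varepsilon$. Choosing $\zeta$ to match these slopes gives $\int\sigma(z,w)\,dt=0$. Meanwhile (7) with $u=0$ and Parseval's identity give $\int\sigma(G_{zw}w,w)\,dt\le-\delta\|w\|^2$. Subtracting yields $\delta\|w\|^2\le C\|d\|(\|w\|+\|d\|)$, where $d=z-G_{zw}w$ and $C$ is uniform. Hence, for some $c>0$,

$$\|z-G_{zw}w\|\ge c\|(z,w)\|\quad\text{for all compatible }(z,w).\tag{9}$$

Increments of any $\Phi\in\boldsymbol\Phi_\varepsilon$ are compatible. Argue as in Lemma 7, with (9) providing uniqueness and the Lipschitz bound. This shows that the LFR is stable exactly when, for every $T$ and $z^0\in L_2$, the map $I-G_{zw}F$ is surjective on the $L_2$ signals vanishing on $[0,T]$. Here $F=\operatorname{diag}(F_i)$ is given by $Fh=\Phi(z^0+h)-\Phi z^0$.

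Fix $T$ and $z^0$, and let all signals vanish on $[0,T]$. We show that replacing $F_1$ by $\kappa_1\iota$ does not affect surjectivity. For fixed $d_2,\dots,d_m$, put

$$B=\big\{-((G_{zw}w)_1,w_1):\ w_i=F_i(d_i+(G_{zw}w)_i)\text{ for }i\ge2\big\}.$$

Then $(d_1,f)\in\mathcal G(F_1)+B$ if and only if $d-G_{zw}(f,0,\dots,0)$ lies in the range of $I-G_{zw}F$. So surjectivity means that $\mathcal G(F_1)+B$ is the whole space for all $d_2,\dots,d_m$.

To apply Lemma 5, take two signals $w$ from the definition of $B$. Put $\Delta z=G_{zw}\Delta w$ and $x=(\Delta z_1,\Delta w_1)$. Replacing $x$ by any $x'$ that is zero or has slope in $K_1^\varepsilon$ makes $(\Delta z,\Delta w)$ compatible. By (9),

$$c\,\big\|\big(x',(\Delta z_i,\Delta w_i)_{i\ge2}\big)\big\|\le(1+\|G_{zw}\|)\,\|x-x'\|.$$

Taking $x'=0$ shows that Cauchy sequences in $B$ come from Cauchy sequences $w$. So $B$ is closed. If $\Delta z_1\neq0$, take $x'=(\Delta z_1,\xi\Delta z_1)$, with $\xi\in K_1^\varepsilon$ and $J$ adapted to $x$. Then (3) gives $|\operatorname{sl}(x)-\xi|\ge c/(1+\|G_{zw}\|)$. So $K(B)\cap K_1^\varepsilon=\emptyset$, and Lemma 5 allows the replacement.

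Replacing the blocks one at a time shows that the LFR with $\Phi$ is stable if and only if the LTI loop with $\kappa$ is stable. In that case (9) gives the first bound in (8). Integrating (7) along increments gives $\|\Delta y\|^2\le(\gamma^2-\delta)\|\Delta u\|^2$, and hence the second. ∎

**Remark 2.** For disks centered at zero, the exactness in Theorem 2 is the known exactness of constant scalings for time-varying uncertainty [17,18]. See [19] for self-adjoint perturbations. Here the $K_i$ need not be convex or star-shaped.

**Remark 3.** A wide block can be padded with zero outputs, and $G$ with zero columns. Part (a) then applies. Part (b) concerns the padded class, so we do not claim exactness for wide blocks.

## 5 Computing the Extended SRG

Say that $\kappa\in\mathbb R$ *stabilizes* a square or wide system $H$ if the loop of $H_1=\kappa\iota$ and $H_2=H$ is stable. By (5), one point decides whether a component is added. If the component meets $\mathbb R\cup\{\infty\}$, a real gain suffices.

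**Proposition 2.** *Let $H$ be admissible and square or wide, and let $\kappa\in\mathbb R$ satisfy $-1/\kappa\notin\overline{\mathrm{SRG}}(H)$. Then $-1/\kappa\notin\mathrm{SRG}^+(H)$ if and only if $\kappa$ stabilizes $H$. Moreover, every stable system satisfies $\mathrm{SRG}^+(H)\subseteq\operatorname{fill}(\overline{\mathrm{SRG}}(H))$.*

*Proof.* Let $B=W\mathcal G(H)$. By Lemma 7, $\kappa$ stabilizes $H$ exactly when $L_\kappa^{U_T}+B_{T,b}=E_T$ for all $T,b$. By (4) and Lemma 4, this means $\kappa\notin\widehat\Sigma(B)$. For the last claim, take $\kappa=0$ and use (5). For tall systems it holds by definition. ∎

**Corollary 1.** *Let $H_1,H_2$ be stable, and put $C_i=\overline{\mathrm{SRG}}(H_i)$. If $\operatorname{fill}(C_1)^{-1}\cap-\operatorname{fill}(C_2)=\emptyset$, then the loop is stable and $\Gamma([H_1,H_2])\le1/r$. Condition (1) implies this hypothesis.*

*Proof.* The first claim follows from Theorem 1 and Proposition 2. For the second, the compact star-shaped set $[0,1]C_i$ contains $\operatorname{fill}(C_i)$. A point common to $(sC_1)^{-1}$ and $-tC_2$, with $s,t\in[0,1]$, is finite, so $s>0$. It yields a point common to $C_1^{-1}$ and $-stC_2$, contrary to (1). ∎

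Thus Theorem 1 contains the main theorem of [4]. Lemmas 5 and 7 also give the following test, which needs only a bound on one of the SRGs.

**Corollary 2.** *Let $H_1$ be stable and square or tall, and let $H_2$ be admissible. Let $K\supseteq\mathrm{SRG}(H_1)$ be as in Lemma 5 and disjoint from $-\overline{\mathrm{SRG}}(H_2)^{-1}$. Take any $\kappa\in K\cap\mathbb R$. Then the loop is stable if and only if $\kappa$ stabilizes $H_2$.*

## 6 Examples

### 6.1 A System that Selects its Mode

Let $\operatorname{sat}$ be componentwise saturation at $\pm1$. On $L_2^2$, define the causal system

$$(H_1e)(t)=2e(t)+2s(e)\mathbf 1_{[1,2]}(t)\operatorname{sat}(e(t)),\qquad s(e)=\operatorname{sat}\Big(\tfrac1{100}\int_0^1e^{(1)}(t)\,dt\Big),$$

where $e^{(1)}$ is the first component of $e$. With $s$ frozen, the pointwise slopes lie either all in $[0,2]$ or all in $[2,4]$. A change in $s$ adds a term of norm at most $0.03\|\Delta e\|$. By (2), $\mathrm{SRG}(H_1)$ lies in the $0.03$-neighborhood $K$ of $D_1(1)\cup D_1(3)$.

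The SRG also contains both bounding semicircles. To see this, start from an input that has $s=\pm1$ and vanishes after time $1$, and add small increments supported on $[1,3]$.

Let $J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, $M=gJ_0$ and $H_2=M(I-2M)^{-1}$. Take for $g$ either the constant $2$ or the transfer function $2/(1-s^2)$. In both cases $-H_2^{-1}=2I+g^{-1}J_0$, and $g(j\omega)^{-1}\ge1/2$. So $-\overline{\mathrm{SRG}}(H_2)^{-1}$ lies in $\{2+jt:t\ge1/2\}\cup\{\infty\}$. This ray avoids $K$, because $\sqrt{5/4}-1>0.03$.

Since $(I+2H_2)^{-1}=I-2M$, the gain $2\in K$ stabilizes $H_2$ exactly when $g\in RH_\infty$. By Corollary 2, the nonlinear loop is stable for the first choice of $g$ and is not stable for the second.

For $g=2$ both systems are stable, yet (1) fails. The half-line from $0$ through $2+j/2$ goes on to meet the semicircle $|\zeta-3|=1$, so $2+j/2\in\tau\,\mathrm{SRG}(H_1)$ for some $\tau\in(0,1)$. No circle centered on $\mathbb R$, and no vertical line, separates the SRGs either. Indeed, an inequality $a|\zeta|^2+b\operatorname{Re}\zeta+c\ge0$ that holds at $0,2,4$ also holds at $2+j/2$.

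### 6.2 An LFR with a Non-Convex Bound

Take $z=(u,0)^\top$, $y=(0\ \ 1)\,w$, and one $2\times2$ block with bound

$$K_1=D_\rho(-1)\cup[-1,1]\cup D_\rho(1),\qquad0<\rho<1.$$

For $\zeta=\alpha+j\beta\in K_1$ and $l>1$, choose $\lambda=-l$ and $\mu=2\alpha l$. Then $\sigma=-l(|w-\alpha z|^2-\beta^2|z|^2)$. The left side of (7) is therefore at most

$$-(l-1)|w-\alpha z|^2-(\gamma^2-l\beta^2)|u|^2.$$

So (M) holds for every $\gamma>\rho$, and Theorem 2 gives $\Gamma(R)\le\rho$. The block $\Phi=I+\rho J_0$ attains this value.

The LFR bound of [4] multiplies sets of radii $1$, $1+\rho$ and $1$, and gives $1+\rho$. The ratio of the two bounds is unbounded as $\rho\to0$.

## 7 Conclusion

For admissible systems with separated SRGs, the extended SRG decides well-posedness and incremental stability, as the encirclement count does for LTI loops. In the non-square case we require a stable tall system and, for the converse, separation after chord completion. For LFRs with square or tall blocks and bounds with the chord property, the same method gives an exact test for uniform robust performance over slightly enlarged bounds. We have not obtained an exact gain for wide LFR blocks, or a non-incremental version of either theorem.

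## Appendix: Proof of Theorem 2(b)

Fix $\zeta\in\prod K_i$, write $\zeta_i=\alpha_i+j\beta_i$, and suppose that no multipliers satisfy (7).

**Step 1: signals that nearly violate the bound.** This is the separation argument of [17]. Consider the vector in $\mathbb R^{1+2m}$ formed by $|y|^2-\gamma^2|u|^2$ and the $2m$ terms multiplying $\lambda_i,\mu_i$ in $\sigma$. Let $\mathcal S$ be the convex hull of its values over $\omega\in[0,\infty]$ and unit vectors $(w,u)$. Negative frequencies give the same values, and $\mathcal S$ is compact.

Suppose that $\mathcal S$ avoided the ray $[0,\infty)\times\{0\}$. Strict separation would give a linear functional that is negative on $\mathcal S$ and has a nonnegative first coefficient. Increasing that coefficient slightly and normalizing would give (7). So $\mathcal S$ meets the ray.

Every point of $\mathcal S$ is a limit of integrated values along real $L_2$ inputs of unit norm. Long sinusoidal bursts approximate the value at one frequency, and widely spaced bursts approximate convex combinations. We obtain trajectories $(z^k,y^k)=G(w^k,u^k)$ along which the $2m$ integrated constraint terms tend to zero, and

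$$\|(w^k,u^k)\|\to1,\qquad\liminf_k\big(\|y^k\|^2-\gamma^2\|u^k\|^2\big)\ge0.\tag{10}$$

Pass to a subsequence on which each $\|z_i^k\|$ converges. If the limit is zero, then $w_i^k\to0$. Otherwise $\operatorname{sl}(z_i^k,w_i^k)\to\zeta_i$. In both cases there are complex structures $J_i^k$ on the output space of block $i$ with

$$w_i^k-\alpha_iz_i^k-\beta_iJ_i^kz_i^k\to0.\tag{11}$$

**Step 2: causal blocks.** The $J_i^k$ need not be causal. To replace them, put

$$\theta(x)=\frac{\log(1-\rho x)}{\log(1-\rho)}=\sum_{l\ge1}\theta_lx^l,\qquad0<\rho<1.$$

The coefficients are nonnegative and sum to one. On the unit circle, $|\operatorname{Im}\theta|\le\eta:=\pi/(2|\log(1-\rho)|)$. Choose $\rho$ so that $\beta_i\eta\le\varepsilon$ for all $i$. Let $\Theta=\theta(D)$, where $D$ is the forward shift on $\ell_2$. The norm of a Toeplitz operator is at most the supremum of its symbol, so $\|\Theta\|\le1$ and $\|\Theta-\Theta^*\|\le2\eta$.

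Fix $k$ and drop it from the notation. For $T\ge1$, identify $L_2$ with $\ell_2\otimes L_2[0,T]$. The operator $V_i=P_TJ_iP_T$ is a skew-adjoint contraction. Define

$$\Phi_i=(\alpha_iI+\beta_i\,\Theta\otimes V_i)\,\iota.$$

This block is causal, because $\Theta$ is strictly lower triangular. The contraction $\Theta\otimes V_i$ has symmetric part $\frac12(\Theta-\Theta^*)\otimes V_i$. So every slope of $\Phi_i$ equals $\alpha_i+\beta_i\xi$, with $|\xi|\le1$ and $|\operatorname{Re}\xi|\le\eta$. It lies within $\varepsilon$ of $\alpha_i+j\beta_i\operatorname{Im}\xi$, which belongs to $K_i$ by the chord property. Hence $\Phi\in\boldsymbol\Phi_\varepsilon$.

Let $g_N\in\ell_2$ have $N$ initial entries equal to $N^{-1/2}$, followed by zeros. Since $\|D^lg_N-g_N\|\to0$ for each $l$, we have $\|\Theta g_N-g_N\|\to0$. Apply $G$ to $(\tilde w,\tilde u)=g_N\otimes P_T(w,u)$, and call the output $(\tilde z,\tilde y)$.

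Let $x(T)$ be the state at time $T$ of a stable realization of $G$ driven by $(w,u)$. Let $h$ be the free response from that state on $[T,\infty)$. By time invariance and exponential decay,

$$\|(\tilde z,\tilde y)-g_N\otimes P_T(z,y)\|\le\sum_{l\ge1}\|h\|_{L_2[lT,(l+1)T]}\le C|x(T)|,$$

uniformly in $N$ and $T\geq 1$. As $T\to\infty$, we have $x(T)\to0$ and $V_iz_i\to J_iz_i$.

For each $k$, choose first $T$ and then $N$ so that all these errors, and the truncation errors, are below $1/k$. Rename the new trajectories $(z^k,y^k,w^k,u^k)$. They still satisfy (10). By (11), they also satisfy $d^k:=w^k-\Phi^kz^k\to0$, with linear $\Phi^k\in\boldsymbol\Phi_\varepsilon$.

**Step 3: contradiction.** We have $z^k=(I-G_{zw}\Phi^k)^{-1}(G_{zu}u^k+G_{zw}d^k)$. By (8), there are constants $C'$ and $\gamma'<\gamma$ such that

$$\|w^k\|\le C'\|u^k\|+o(1),\qquad\|y^k\|\le\gamma'\|u^k\|+o(1).$$

The first estimate and (10) give $\liminf\|u^k\|>0$. The second then contradicts (10). ∎
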